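\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hkappa}{\widehat{\kappa}}
\newcommand{\tDelta}{\widetilde{\Delta}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\spe}{\mathrm{sp}}
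\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofbegin}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}

\begin{document}

\begin{center}
 {\bfseries\Large Sharp approximation of nearly unstable stochastic delay}\\[2mm]
 {\bfseries\Large differential equations by equations without delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that the solution of
\[
 \dd X(t)=\theta\int_{[-r,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t)
\]
is observed up to time $T$, and that $\theta$ is close to an unstable point
$\vartheta$ with local scale $T^{-n}$. Benke and Pap proved that the experiments
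with $\theta=\vartheta+\alpha T^{-n}$ converge weakly to an Ornstein--Uhlenbeck
experiment. We show that for bounded $\alpha$ the Le Cam distance to this limit
is $O(T^{-1})$, with one exception: if the only critical pole of the model is a
simple pole at zero, and the equation does have a delay, then the exact order is
$T^{-3/4}$. The approximation remains valid on neighbourhoods of $\vartheta$ of
radius $o(T^{-n/2})$. Under an explicit non-degeneracy condition, neither the
order $T^{-1}$ nor this radius can be improved. A second Ornstein--Uhlenbeck
model, built from the characteristic roots, is asymptotically equivalent to the
delay model on every shrinking neighbourhood of $\vartheta$, and so covers all
nearly unstable families. For the maximum likelihood estimator we obtain a
uniform approximation and a Berry--Esseen type bound of order $T^{-1}$.
\end{abstract}

\section{Introduction}

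Time series with a root close to the unit circle have long been a main source
of non-Gaussian limit experiments in statistics and econometrics. The simplest
example is the Gaussian AR(1) process
\[
 X_k=\varphi X_{k-1}+\vare_k,\qquad k\in\{1,\ldots,N\},\qquad X_0=0 .
\]
If $\varphi=1+\alpha/N$, then estimating $\alpha$ amounts in the limit to
estimating the drift parameter of the Ornstein--Uhlenbeck process
$\dd Y(t)=\alpha Y(t)\,\dd t+\dd W(t)$, $t\in[0,1]$, see Phillips \cite{Phi} and
Chan and Wei \cite{ChanWei}. For AR($p$) processes see Jeganathan \cite{Jeg} and
van der Meer, Pap and van Zuijlen \cite{MPZ}. Coefficients tending to $1$ more
slowly were treated by Phillips and Magdalinos \cite{PhiMag}, and uniform
approximations of test statistics by Mikusheva \cite{Mik}.

For linear stochastic delay differential equations (SDDEs), the local behaviour
of the likelihood was described by Gushchin and K\"uchler \cite{GusKuc} in the
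case of one point delay, and by Benke and Pap \cite{BenPap2017} for a general
delay measure multiplied by a parameter $\theta$. At an unstable point
$\vartheta$ of the latter model the local scale is $T^{-n}$, where $T$ is the
observation time and $n$ is a positive integer. The work closest to ours is
Benke and Pap \cite{BenPap2019}. They call a family with parameters
$\vartheta_T\to\vartheta$ nearly unstable. Their main theorem states that for
$\vartheta_T=\vartheta+\alpha T^{-n}$ the finite dimensional distributions of the
likelihood ratio processes converge to those of a multidimensional
Ornstein--Uhlenbeck model. Approximations of the paths of an SDDE near a simple
pair of imaginary roots were given by Lingala \cite{Lin}; they do not concern
the statistical experiments.

The theorem of \cite{BenPap2019} gives no rate, and it does not apply when
$T^n(\vartheta_T-\vartheta)$ is unbounded. We know of no later result on either
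point. In this paper we treat both in terms of the Le Cam distance, which
controls the risks in all decision problems with bounded loss at once.
\begin{itemize}
\item For bounded $\alpha$ the distance to the limit of \cite{BenPap2019} is
 $O(T^{-1})$, except in the analogue of the simple unit root case, where its
 exact order is $T^{-3/4}$ (Theorem \ref{rate}).
\item The distance still tends to zero on neighbourhoods of $\vartheta$ of radius
 $o(T^{-n/2})$. After a correction of the drift of the Ornstein--Uhlenbeck
 model, it tends to zero on all shrinking neighbourhoods (Theorem \ref{window}).
\end{itemize}
The upper bounds hold at every unstable point, whatever the number and the
multiplicities of the critical roots. The optimality of the order $T^{-1}$ and
of the radius $o(T^{-n/2})$ is proved under condition (N) of Section \ref{main};
we do not claim it without that condition.

Rates for the Le Cam distance in models with independent observations were
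obtained by Mammen \cite{Mam86,Mam87}. As is customary in that theory, we compare
Bayes risks and use their convexity. The residue expansions are of the kind used
in \cite{GusKuc,BenPap2017}, made uniform in the parameter, and the use of
Gaussian integration by parts follows the Malliavin--Stein method, see Nourdin
and Peccati \cite{NouPec}. We combine these tools with a coupling of the two
models whose error is of size $T^{-1/2}$ but has a first order effect of size
$T^{-1}$ only.

\section{Preliminaries}

Throughout, $T$ is sufficiently large, and $C$ denotes positive constants which
may change from line to line. These constants, and those implied by $O$ and
$\asymp$, never depend on $T$, on $\theta$ or on a decision problem. We write
$\|\cdot\|_2$ for the $L^2$ norm of functions, kernels and random variables, and
\[
 \|f\|_T^2:=\int_0^T(T-t)|f(t)|^2\,\dd t=\int_0^T\!\!\int_0^t|f(s)|^2\,\dd s\,\dd t .
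\]

Let $r>0$, and let $a\ne0$ be a finite signed measure on $[-r,0]$. For
$\theta\in\RR$ we observe on $[-r,T]$ the solution of
\begin{equation}\label{SDDE}
 \dd X(t)=\theta Y(t)\,\dd t+\dd W(t),\qquad
 Y(t):=\int_{[-r,0]}X(t+u)\,a(\dd u),\qquad t\geq0,
\end{equation}
with $X=X_0$ on $[-r,0]$. Here $W$ is a standard Wiener process. The initial
process $X_0$ is continuous and independent of $W$, its law does not depend on
$\theta$, and $\|X_0\|$ denotes its supremum norm. The laws of the observation
are mutually absolutely continuous, and under $\theta$ the log-likelihood ratio
of $\theta'$ to $\theta$ is
\begin{equation}\label{LR}
 (\theta'-\theta)\Delta-\tfrac12(\theta'-\theta)^2J,\qquad
 \Delta:=\int_0^TY(t)\,\dd W(t),\quad J:=\int_0^TY(t)^2\,\dd t,
\end{equation}
see \cite[Lemma 2.1]{BenPap2019}.

Put
\[
 \ha(z):=\int_{[-r,0]}\ee^{zu}\,a(\dd u),\qquad
 G_\theta(z):=\frac{\ha(z)}{z-\theta\ha(z)} .
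\]
We fix an \emph{unstable} point $\vartheta\in\RR$. This means that $G_\vartheta$
has no pole with positive real part and that the set $\Lambda$ of its poles on
$\ii\RR$, the critical poles, is not empty. Since $\ha$ is bounded on every right
half-plane, each such half-plane contains finitely many poles. For
$\lambda\in\Lambda$ define $n_\lambda\geq1$, $c_\lambda\ne0$ and $b_\lambda$ by
\begin{equation}\label{Laurent}
 G_\vartheta(\lambda+z)=c_\lambda z^{-n_\lambda}
 \bigl(1+n_\lambda b_\lambda z+O(z^2)\bigr),\qquad z\to0,
\end{equation}
and let $n:=\max_\lambda n_\lambda$ and
$\Lambda^*:=\{\lambda\in\Lambda:n_\lambda=n\}$. In the notation of
\cite{BenPap2019}, our assumption is $v_\vartheta^*=0$, and we have
$n=m_\vartheta^*+1$ and $c_\lambda=c_{\vartheta,\lambda,m_\vartheta^*}$ for
$\lambda\in\Lambda^*$. We always write $\vare:=\theta-\vartheta$, so that
$G_\theta=G_\vartheta/(1-\vare G_\vartheta)$.

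Let $g_0(t):=a([-t,0]\cap[-r,0])$ and $f_0(t):=\int_{[-r,-t)}X_0(t+u)\,a(\dd u)$,
so that $f_0$ vanishes for $t\geq r$. By \eqref{SDDE}, $Y$ solves the Volterra
equation $Y=f_0+X_0(0)g_0+\theta g_0*Y+g_0*\dd W$. Hence
\[
 Y(t)=y_\theta(t)+\int_0^tg_\theta(t-s)\,\dd W(s),\qquad
 y_\theta:=f_0+X_0(0)g_\theta+\theta g_\theta*f_0,
\]
where $g_\theta:=\sum_{j\geq1}\theta^{j-1}g_0^{*j}$ has Laplace transform
$G_\theta$. Both $g_\theta$ and $y_\theta$ are entire in $\theta$, and for bounded
complex $\theta$ Young's inequality gives
\begin{equation}\label{ybound}
 \int_0^T|y_\theta|^2\leq C\|X_0\|^2\Bigl(1+\int_0^T|g_\theta|^2\Bigr).
\end{equation}

Next we recall the Le Cam distance $D(\cE_1,\cE_2)$ of two experiments
$\cE_i=(\PP_{i,\theta})_{\theta\in\Theta}$ on Polish spaces, each consisting of
mutually absolutely continuous laws. It is the larger of
$\inf_M\sup_\theta\sup_E|(M\PP_{1,\theta})(E)-\PP_{2,\theta}(E)|$, where $M$ runs
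through the Markov kernels and $E$ through the events, and of the same quantity
with the indices exchanged. Let $L_i(\theta')$ be the log-likelihood ratio of
$\theta'$ to the true parameter $\theta$ in $\cE_i$. For a finitely supported
prior $\pi$ and finitely many gain functions $u_k:\Theta\to[0,1]$, the Bayes gain
is
\begin{equation}\label{gain}
 V_i:=\sum_\theta\pi(\theta)\EE_\theta\Bigl(\max_k\sum_{\theta'}
 u_k(\theta')\pi_i(\theta')\Bigr),
\end{equation}
where $\pi_i$ is the posterior, proportional to $\pi(\theta')\ee^{L_i(\theta')}$.
The randomization criterion (Le Cam \cite{LeCam}, Torgersen
\cite[Chapter 6]{Tor}) states that
\begin{equation}\label{rand}
 D(\cE_1,\cE_2)=\sup_{\pi,(u_k)}|V_1-V_2| .
\end{equation}

\begin{Lem}\label{binary}
Let $\theta,\theta'\in\Theta$, $t>0$ and $\chi\in C_c^\infty(\RR)$, and write
$L_i=L_i(\theta')$, $D=D(\cE_1,\cE_2)$. Then, with $C_\chi$ depending only on
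$\chi$,
\[
 |\EE_\theta(t-\ee^{L_1})_+-\EE_\theta(t-\ee^{L_2})_+|\leq(1+t)D,\qquad
 |\EE_\theta\chi(L_1)-\EE_\theta\chi(L_2)|\leq C_\chi D .
\]
\end{Lem}

\proofbegin{Proof}
Guessing between $\theta$ and $\theta'$ with prior odds $t:1$ has Bayes gain
$(1+\EE_\theta(t-\ee^{L_i})_+)/(1+t)$. This gives the first bound. The second one
follows from $\chi(x)=\int_0^\infty(t-\ee^x)_+(\chi\circ\log)''(t)\,\dd t$.
\proofend

A \emph{polynomial} of degree at most $k$ will mean an element of the sum of the
Wiener chaoses of order $0,\ldots,k$. All degrees below are bounded by an
absolute constant. We write $I_1$ and $I_2$ for the single and double
Wiener--It\^o integrals. On polynomials all $L^p$ norms, $1\leq p<\infty$, are
equivalent, see \cite[Chapter 2]{NouPec}. We need two more facts on a real
polynomial $Z_0\ne0$ of degree at most $2$. By Carbery and Wright
\cite[Theorem 8]{CarWri},
\begin{equation}\label{CW}
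 \PP(|Z_0|\leq\tau\|Z_0\|_2)\leq C\tau^{1/2},\qquad\tau>0 .
\end{equation}
Further, if the quadratic part of $Z_0$ has at least $k$ eigenvalues of modulus
at least $C^{-1}$, then for every polynomial $Z$,
\begin{equation}\label{vdC}
 |\EE(Z\ee^{\ii uZ_0})|\leq C(1+|u|)^{-k/2}\|Z\|_2,\qquad u\in\RR,
\end{equation}
whatever the linear and constant parts of $Z_0$ are. To see this, expand $Z$ in
monomials of the $k$ Gaussian coordinates along the eigenvectors, and apply van
der Corput's second derivative estimate \cite[Chapter VIII]{Ste} in each of these
coordinates.

\section{Nearly unstable models and their approximation}\label{main}

We begin with the models without delay. Let $\cW_\lambda$, $\lambda\in\Lambda$,
$\Im\lambda\geq0$, be independent Wiener processes with
$\EE|\cW_\lambda(t)|^2=t$, real for $\lambda=0$ and standard complex otherwise,
and put $\cW_{\overline\lambda}:=\overline{\cW_\lambda}$. Given
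$\Lambda'\subset\Lambda$ and polynomials
$P_{\theta,\lambda}(z)=z^{n_\lambda}-\sum_{j<n_\lambda}p_{\lambda,j}(\theta)z^j$,
we observe the solution of
\begin{equation}\label{OU}
 \dd\cX_\lambda^{(n_\lambda-1)}(t)
 =\sum_{j<n_\lambda}p_{\lambda,j}(\theta)\cX_\lambda^{(j)}(t)\,\dd t
 +\dd\cW_\lambda(t),\qquad t\in[0,T],\quad\lambda\in\Lambda',
\end{equation}
with zero initial values; the superscripts denote derivatives. We use two choices.

In the \emph{linearized model}, $\Lambda'=\Lambda^*$ and
$P_{\theta,\lambda}(z)=z^n-\vare c_\lambda$. With $\alpha=T^n\vare$, the processes
$T^{-j-1/2}\cX_\lambda^{(n-1-j)}(Ts)$, $s\in[0,1]$, $0\leq j<n$, solve equation
(3.1) of \cite{BenPap2019}. Thus, parametrized by $\alpha$, this model does not
depend on $T$ and is the limit experiment of that paper.

In the \emph{spectral model}, defined for small $|\vare|$, we take
$\Lambda'=\Lambda$, and $P_{\theta,\lambda}$ is the monic polynomial whose zeros
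are the $n_\lambda$ zeros of $z\mapsto1/G_\vartheta(\lambda+z)-\vare$ near $0$. For
these zeros, $\lambda+z$ is a characteristic root of \eqref{SDDE}. By the
Weierstrass preparation theorem, the $p_{\lambda,j}$ are analytic, and
$1/G_\vartheta(\lambda+z)-\vare$ is the product of $P_{\theta,\lambda}(z)$ and a
non-vanishing analytic function of $(z,\theta)$. Taking the logarithmic
derivative in $\theta$, we see that
\begin{equation}\label{principal}
 G_\theta(\lambda+z)+\partial_\theta P_{\theta,\lambda}(z)/P_{\theta,\lambda}(z)
 \quad\text{is analytic near $(z,\theta)=(0,\vartheta)$.}
\end{equation}

In both models $P_{\vartheta,\lambda}(z)=z^{n_\lambda}$,
$p_{\lambda,0}'(\vartheta)=c_\lambda$, and
$p_{\overline\lambda,j}(\theta)=\overline{p_{\lambda,j}(\theta)}$ for real
$\theta$. Let $x_\lambda$ have Laplace transform $1/P_{\theta,\lambda}$. Then
$\cX_\lambda^{(j)}=x_\lambda^{(j)}*\dd\cW_\lambda$ for $j<n_\lambda$, and
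$\kappa_\lambda:=\sum_jp_{\lambda,j}'(\theta)x_\lambda^{(j)}$ has Laplace transform
$-\partial_\theta P_{\theta,\lambda}/P_{\theta,\lambda}$. Put
$\cY_\lambda:=\kappa_\lambda*\dd\cW_\lambda$ and
\[
 \tDelta:=\sum_{\lambda\in\Lambda'}\int_0^T\cY_\lambda\,\dd\overline{\cW_\lambda},
 \qquad\tJ:=\sum_{\lambda\in\Lambda'}\int_0^T|\cY_\lambda|^2\,\dd t,\qquad
 F:=\EE\tJ=\sum_{\lambda\in\Lambda'}\|\kappa_\lambda\|_T^2 .
\]
By Girsanov's theorem, the log-likelihood ratio of $\theta'$ to $\theta$ in
\eqref{OU} is
\begin{equation}\label{LROU}
 \sum_{\lambda\in\Lambda'}\Bigl(\int_0^T\mathcal U_\lambda\,\dd\overline{\cW_\lambda}
 -\frac12\int_0^T|\mathcal U_\lambda|^2\,\dd t\Bigr),\qquad
 \mathcal U_\lambda:=\sum_j\bigl(p_{\lambda,j}(\theta')-p_{\lambda,j}(\theta)\bigr)
 \cX_\lambda^{(j)} .
\end{equation}
So $\tDelta$ is the score and $F$ is the Fisher information. In the linearized
model, \eqref{LROU} equals
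$(\theta'-\theta)\tDelta-\frac12(\theta'-\theta)^2\tJ$.

Let $D_T^\lin(\delta)$ and $D_T^\spe(\delta)$ be the Le Cam distances between the
delay model \eqref{SDDE} and these two models, the parameter set being
$[\vartheta-\delta,\vartheta+\delta]$. We call $\vartheta$ \emph{exceptional} if
$\Lambda=\{0\}$ and $n=1$. For two of the lower bounds we use the following
condition.

\begin{itemize}
\item[(N)] For some $\varsigma\in\{-1,1\}$ the following holds. Among the pairs
 $(\lambda,w)\in\Lambda^*\times\CC$ with $w^n=\varsigma c_\lambda$, let $\cM$ be the
 set of those with maximal $\Re w$. This maximum is positive, no $\lambda$ occurs
 twice in $\cM$, and
 \[
  \beta:=\sum_{(\lambda,w)\in\cM}|w|^2\Re(b_\lambda w^2)\Big/
  \sum_{(\lambda,w)\in\cM}|w|^2\ne0 .
 \]
\end{itemize}
For $\vare=\varsigma\rho^n$ the roots near $\lambda\in\Lambda^*$ are
$\lambda+w\rho+b_\lambda w^2\rho^2+O(\rho^3)$. So $\beta$ is the mean second order
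term in the real parts of the fastest roots.

\begin{Thm}\label{rate}
Let $\vartheta$ be unstable and $A>0$.
\begin{itemize}
\item[\textup{(i)}] If $\EE\|X_0\|^2<\infty$, then
 \[
  D_T^\lin(AT^{-n})=\begin{cases}
   O(T^{-3/4}),&\text{if $\vartheta$ is exceptional,}\\
   O(T^{-1}),&\text{otherwise.}\end{cases}
 \]
\item[\textup{(ii)}] If $\vartheta$ is exceptional and $a$ is not concentrated at
 $0$, then $\liminf\limits_{T\to\infty}T^{3/4}D_T^\lin(AT^{-n})>0$.
\item[\textup{(iii)}] If $\EE\|X_0\|^2<\infty$ and \textup{(N)} holds, then
 $\liminf\limits_{T\to\infty}TD_T^\lin(AT^{-n})>0$.
\end{itemize}
\end{Thm}

\begin{Thm}\label{window}
Let $\vartheta$ be unstable, and let $\delta_T>0$ with $\delta_T\to0$ as
$T\to\infty$.
\begin{itemize}
\item[\textup{(i)}] We have $D_T^\spe(\delta_T)\to0$.
\item[\textup{(ii)}] If $\delta_T=o(T^{-n/2})$, then $D_T^\lin(\delta_T)\to0$.
\item[\textup{(iii)}] If \textup{(N)} holds and $D_T^\lin(\delta_T)\to0$, then
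 $\delta_T=o(T^{-n/2})$.
\end{itemize}
\end{Thm}

Note that Theorem \ref{window} needs no moment of $X_0$. Its part (ii) and Lemma
\ref{first} below, taken with $\delta_T=AT^{-n}$, contain
\cite[Theorem 3.1]{BenPap2019}.

As an example, take $\dd X(t)=\theta X(t-1)\,\dd t+\dd W(t)$. The unstable points
are $0$ and $-\omega$ with $\omega=\pi/2$, and $n=1$ at both. Since
$G_\vartheta(z)=1/(z\ee^z-\vartheta)$, we have
$c_\lambda=\ee^{-\lambda}/(1+\lambda)$ and $b_\lambda=-(2+\lambda)/(2+2\lambda)$.
The point $0$ is exceptional, and (N) holds with $\varsigma=1$, $\beta=-1$. At
$-\omega$ we have $\Lambda=\{\pm\ii\omega\}$, and (N) holds with $\varsigma=-1$,
$2\beta=(2-3\omega^2-\omega^4)/(1+\omega^2)^3$. Thus the exact orders are
$T^{-3/4}$ and $T^{-1}$, respectively, and the critical radius is $T^{-1/2}$ at
both points.

Condition (N) also occurs for every $n\geq2$. Let $k(z):=1-(1-\ee^{-z})/z$, whose
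only zero with $\Re z\geq0$ is $0$, and take
$\ha(z)=(1-\ee^{-z})\sum_{j=0}^{n-1}k(z)^j$, $r=n$, $\vartheta=1$. Then
$G_\vartheta=k^{-n}-1$, so $\Lambda=\{0\}$, $c_0=2^n$ and $b_0=1/3$.

The proofs need some preparation. The first two lemmas are deterministic. In
them $\kappa_\lambda$ and $F$ refer to the linearized model, and
$\kappa_\lambda^\spe$ to the spectral one. Put
\[
 \rho:=\max\{T^{-1},|\vare|^{1/n}\},\qquad
 \gamma:=\max\{\Re w:w^n=\vare c_\lambda,\ \lambda\in\Lambda^*\},\qquad
 m(t):=\rho^{1-n}\ee^{\gamma t}.
\]
For $|\vare|\geq T^{-n}$ we have the first of the following formulas, and the
second one is a definition:
\begin{equation}\label{residues}
 \kappa_\lambda(t)=\sum_{w^n=\vare c_\lambda}\frac{w}{n\vare}\,\ee^{wt},\qquad
 \hkappa_\lambda(t):=\sum_{w^n=\vare c_\lambda}\frac{w}{n\vare}\,
 \ee^{(w+b_\lambda w^2)t}.
\end{equation}
For $|\vare|<T^{-n}$ put $\hkappa_\lambda:=\kappa_\lambda$.

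\begin{Lem}\label{kernel}
There is $\eta>0$ such that for all small complex $\vare$,
\begin{equation}\label{gsp}
 g_\theta(t)=\sum_{\lambda\in\Lambda}\ee^{\lambda t}\kappa_\lambda^\spe(t)
 +O(\ee^{-\eta t}),\qquad t\geq0 .
\end{equation}
If $T\rho^2\leq1$, then on $[0,T]$ we have $|\kappa_\lambda|\leq Cm$,
$|\kappa_\lambda'|\leq C\rho m$ and
\begin{equation}\label{glin}
 \begin{aligned}
 g_\theta(t)&=\sum_{\lambda\in\Lambda^*}\ee^{\lambda t}\hkappa_\lambda(t)
 +O\bigl(\rho m(t)+\ee^{-\eta t}\bigr)\\
 &=\sum_{\lambda\in\Lambda^*}\ee^{\lambda t}\kappa_\lambda(t)
 +O\bigl(T\rho^2m(t)+\ee^{-\eta t}\bigr).
 \end{aligned}
\end{equation}
If, in addition, $\vare$ is real, then
\begin{equation}\label{Fbounds}
 F\asymp\|m\|_T^2,\qquad T\rho^{2-2n}+\int_0^Tm^2\leq C\rho F,\qquad
 \int_0^Ty_\theta^2\leq C\|X_0\|^2\rho F .
\end{equation}
\end{Lem}

\proofbegin{Proof}
Choose $\eta$ so that $G_\vartheta$ has no pole in $-2\eta\leq\Re z<0$. On the
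half-plane $\Re z\geq-\eta$, with small discs around the points of $\Lambda$
removed, $G_\vartheta$ is bounded. Hence $G_\theta$ is uniformly bounded there for
small $\vare$, and $G_\theta(z)-\ha(z)/(z+2\eta)=O((1+|z|)^{-2})$. The subtracted
term is the Laplace transform of a function which is $O(\ee^{-2\eta t})$. Moving
the inversion contour for the difference to $\Re z=-\eta$ and using
\eqref{principal}, we get \eqref{gsp}.

Let $\lambda\in\Lambda^*$. By \eqref{Laurent} there is a local conformal map
$\Psi(w)=w+b_\lambda w^2+O(w^3)$ with
$G_\vartheta(\lambda+\Psi(w))=c_\lambda w^{-n}$. Therefore
\[
 \kappa_\lambda^\spe(t)=\frac1{2\pi\ii}\oint
 \frac{c_\lambda\Psi'(w)\ee^{\Psi(w)t}}{w^n-\vare c_\lambda}\,\dd w,
\]
and $\kappa_\lambda$ is the same integral with $\Psi(w)=w$. If $|\vare|<T^{-n}$,
integrate over $|w|=C/T$ with $C$ large. This gives $\kappa_\lambda=O(T^{n-1})$,
while $\kappa_\lambda'$ and $\kappa_\lambda^\spe-\kappa_\lambda$ are $O(T^{n-2})$.
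Otherwise take residues. At the poles $|w|\asymp\rho$, $\Psi'(w)=1+O(\rho)$ and
$\Psi(w)t=(w+b_\lambda w^2)t+O(\rho)$, because $T\rho^3\leq\rho$. In both cases we
obtain the bounds on $\kappa_\lambda$ and $\kappa_\lambda'$, as well as
$\kappa_\lambda^\spe-\hkappa_\lambda=O(\rho m)$ and
$\hkappa_\lambda-\kappa_\lambda=O(T\rho^2m)$.

Since $\rho\leq T\rho^2$, \eqref{glin} follows once we show
$\kappa_\lambda^\spe=O(\rho m)$ for $\lambda\notin\Lambda^*$. If $n=2$, then
$n_\lambda=1$ and $|\kappa_\lambda^\spe(t)|\leq C\ee^{C|\vare|t}\leq C$, while
$\rho m\geq1$ as $\gamma\geq0$. If $n\geq3$, then
$\gamma\geq\eta_1|\vare|^{1/n}$ for some $\eta_1>0$. The circle $|z|=\eta_1\rho$
surrounds the zeros of $P_{\theta,\lambda}$, which are
$O(|\vare|^{1/n_\lambda})=o(\rho)$, and
$|G_\theta(\lambda+z)|\leq C\rho^{-n_\lambda}$ on it. Hence
$|\kappa_\lambda^\spe(t)|\leq C\rho^{1-n_\lambda}\ee^{\eta_1\rho t}\leq C\rho m(t)$.

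Let $\vare$ be real. Clearly $F\leq C\|m\|_T^2$. For $T\rho\leq2$ the reverse
bound holds because $T^{-2n}F$ is a positive continuous function of $T^n\vare$.
For $T\rho>2$, the numbers $w/\rho$ in \eqref{residues} are distinct and depend
only on $\lambda$ and the sign of $\vare$. Linear independence of exponentials
gives $\sum_\lambda\int|\kappa_\lambda|^2\geq C^{-1}\int m^2$ over every interval
of length $1/\rho$, hence over $[0,t]$ for all $t\geq T/2$. Integrating in $t$, we
obtain $F\geq C^{-1}\|m\|_T^2$. Finally, $m$ changes by a bounded factor on
intervals of length $1/\rho$. So $\|m\|_T^2\geq C^{-1}T\rho^{1-2n}$ and
$\int_0^Tm^2\leq C\int_0^{T-1/(2\rho)}m^2\leq C\rho\|m\|_T^2$. The last bound in
\eqref{Fbounds} now follows from \eqref{ybound} and \eqref{glin}.
\proofend

\begin{Lem}\label{Fisher}
Assume \textup{(N)}. For $\vare=\varsigma\rho^n$ with
$T^{-1}\leq\rho\leq T^{-1/2}$,
\[
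 \|g_\theta\|_T^2/F=1+2\beta T\rho^2+O(\rho+T^2\rho^4).
\]
\end{Lem}

\proofbegin{Proof}
Now $\gamma/\rho$ is a positive constant, so $F\asymp\rho^{-2n}\ee^{2\gamma T}$. By
\eqref{Fbounds}, the remainder in the first line of \eqref{glin} contributes
$O(\rho F+T\rho^{1-n})=O(\rho F)$ to $\|g_\theta\|_T^2$. The products of terms with
different $\lambda$ contribute sums of $O(\rho^{2-2n})$ times
\[
 \int_0^T(T-t)\ee^{zt}\,\dd t=(\ee^{zT}-1-zT)/z^2,\qquad
 |z|\geq C^{-1},\quad\Re z\leq2\gamma+C/T,
\]
which is again $O(\rho F)$. Thus $\|g_\theta\|_T^2-F$ equals $O(\rho F)$ plus
\[
 \sum_\lambda\sum_{w,w'}\frac{w\overline{w'}}{n^2\vare^2}\int_0^T(T-t)\,
 \ee^{(w+\overline{w'})t}
 \Bigl(\ee^{(b_\lambda w^2+\overline{b_\lambda w'^2})t}-1\Bigr)\dd t,
\]
and $F$ is the same sum without the last bracket. Unless $w=w'$ and
$(\lambda,w/\rho)\in\cM$, we have $\Re(w+w')\leq2\gamma-\rho/C$. Such a term is
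$O((T\rho)^2\ee^{-T\rho/C}F)=O(F/(T\rho))$ in the sum for $F$, and $O(\rho F)$ in the
displayed sum. In the remaining terms the bracket is
$2T\Re(b_\lambda w^2)+O(\rho^2(T-t)+T^2\rho^4)$. Since
$\int_0^T(T-t)^2\ee^{2\gamma t}\,\dd t\leq C\rho^{-3}\ee^{2\gamma T}$, the claim
follows.
\proofend

Next we couple \eqref{SDDE} with either of the models \eqref{OU}. Let
$d:=|\Lambda'|$, and let $(v_\lambda)_{\lambda\in\Lambda'}$ be an orthonormal basis
of $\CC^d$ with $v_{\overline\lambda}=\overline{v_\lambda}$. Choose smooth real
functions $\chi_\lambda$ on $\RR$, equal to $d^{-1/2}$ outside a compact set, with
\[
 \sum_\lambda\chi_\lambda^2=1,\qquad\chi_\lambda(\Im\lambda)=1,\qquad
 \chi_{\overline\lambda}(x)=\chi_\lambda(-x).
\]
Define $\nu$ by
$\int\ee^{-\ii xu}\,\nu(\dd u)=\sum_\lambda\chi_\lambda(x)v_\lambda$. It is an
$\RR^d$-valued measure, the sum of an atom at $0$ and a Schwartz density, and
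$\int\ee^{-\lambda u}\,\nu(\dd u)=v_\lambda$. By Plancherel's theorem, $Uf:=\nu*f$
is an isometry from $L^2(\RR)$ into $L^2(\RR;\RR^d)$. Take a two-sided
$d$-dimensional Wiener process $B$, independent of $X_0$, and put
\[
 W(t):=\int_\RR(U\bone_{[0,t]})^\top\dd B,\qquad
 \cW_\lambda(t):=\int_0^t\ee^{-\lambda s}v_\lambda^*\,\dd B(s).
\]
Comparing covariances, we see that $W$ and $(\cW_\lambda)_{\lambda\in\Lambda'}$ each
have the required law.

Write $H_f(s,t):=f(s-t)\bone_{\{0<t<s<T\}}$, so that $\|H_f\|_2=\|f\|_T$. Define
real $d\times d$ matrix kernels
\[
 K:=(U\otimes U)H_{g_\theta},\qquad
 \cK(s,t):=\sum_{\lambda\in\Lambda'}\ee^{\lambda(s-t)}H_{\kappa_\lambda}(s,t)\,
 v_\lambda v_\lambda^* .
\]
Kernels are composed and transposed as operators, and
$(K\dot B)(s):=\int K(s,t)\,\dd B(t)$. With $y:=U(y_\theta\bone_{[0,T]})$ we have
\begin{equation}\label{chaos}
 \Delta=I_2(K)+I_1(y),\quad J=\|K\dot B+y\|_2^2,\qquad
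 \tDelta=I_2(\cK),\quad\tJ=\|\cK\dot B\|_2^2,
\end{equation}
the norms being taken in $L^2(\RR;\RR^d)$. Put
$g^\circ(t):=g_\theta(t)-\sum_{\lambda\in\Lambda'}\ee^{\lambda t}\kappa_\lambda(t)$.
The coupling error $R:=K-\cK$ is
\begin{equation}\label{R}
 \begin{aligned}
 R(s,t)&=(U\otimes U)H_{g^\circ}(s,t)\\
 &\quad+\sum_{\lambda\in\Lambda'}\iint\ee^{\lambda(s-t-u+u')}
 \bigl[H_{\kappa_\lambda}(s-u,t-u')-H_{\kappa_\lambda}(s,t)\bigr]
 \nu(\dd u)\nu(\dd u')^\top .
 \end{aligned}
\end{equation}

\begin{Lem}\label{first}
Take the spectral model with $\delta_T\to0$, or the linearized model with
$\delta_T=o(T^{-n/2})$. Uniformly in $|\vare|\leq\delta_T$, we have
$\|x_\lambda^{(j)}\|_T^2\leq CF$ for $j<n_\lambda$, and
\[
 F^{-1/2}|\Delta-\tDelta|+F^{-1}|J-\tJ|\to0\qquad\text{in probability.}
\]
\end{Lem}

\proofbegin{Proof}
Fix $l\geq1$. For large $T$, the zeros of $P_{\theta,\lambda}$ have modulus at most
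$1/(2l)$. Then every solution of $P_{\theta,\lambda}(\dd/\dd t)f=0$ satisfies, on
each interval $[t_0,t_1]$ of length between $l$ and $2l$,
\begin{equation}\label{slow}
 \sup_{[t_0,t_1]}|f^{(j)}|^2\leq Cl^{-2j-2}\int_{t_0}^{t_1}(t_1-t)|f(t)|^2\,\dd t,
 \qquad0\leq j\leq n,
\end{equation}
with $C$ independent of $l$. Indeed, after rescaling the interval to $[0,1]$, the
coefficients of the equation and the normalized initial values range over a
compact set. Partition $[0,T]$ into such intervals and use
$(t_1-t)/(t_1-t_0)\leq(T-t)/(T-t_0)$. This gives
\[
 \|f^{(j)}\|_T\leq Cl^{-j}\|f\|_T,\qquad\int_0^T|f|^2\leq Cl^{-1}\|f\|_T^2 .
\]
Also, \eqref{slow} on $[0,l]$ and $x_\lambda^{(n_\lambda-1)}(0)=1$ give
$\|x_\lambda\|_T^2\geq C^{-1}lT$. As $l$ is arbitrary, we conclude that
$\|\kappa_\lambda\|_T=(|c_\lambda|+o(1))\|x_\lambda\|_T$, that
$\|x_\lambda^{(j)}\|_T^2\leq CF$, and that
\begin{equation}\label{small}
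 T+\|\kappa_\lambda'\|_T^2+\int_0^T|\kappa_\lambda|^2=o(F).
\end{equation}

By Lemma \ref{kernel}, $\|g^\circ\|_T^2+\int_0^T|g^\circ|^2$ is $O(T)$ in the spectral
model and $O(T^2\rho^4F+T)$ in the linearized one. So it is $o(F)$ in both, and
\eqref{ybound} and \eqref{small} give $\|y\|_2^2\leq\|X_0\|^2o(F)$.

For fixed $u,u'$, the bracket in \eqref{R} has squared $L^2$ norm $o(F)$. Indeed,
on the intersection of the triangle $\{0<t<s<T\}$ with its translate, the squared
norm is at most $(u-u')^2\|\kappa_\lambda'\|_T^2$. The rest lies in strips of bounded
width along the sides, and these contribute
$O(T+\int_0^T|\kappa_\lambda|^2)$. The norm of the bracket is always at most
$2F^{1/2}$, so dominated convergence gives $\|R\|_2^2=o(F)$. Since
$\EE I_2(R)^2\leq2\|R\|_2^2$ and $\EE\|R\dot B\|_2^2=\|R\|_2^2$, the lemma follows
from \eqref{chaos}.
\proofend

\proofbegin{Proof of Theorem \ref{window}}
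(i) and (ii). Let $L_1$ and $L_2$ be the log-likelihood ratios \eqref{LR} and
\eqref{LROU} on the coupling. Put $h:=(\theta'-\theta)F^{1/2}$,
$\Delta_*:=F^{-1/2}\tDelta$ and $J_*:=F^{-1}\tJ$. We have
$p_{\lambda,j}(\theta')-p_{\lambda,j}(\theta)
=(\theta'-\theta)(p_{\lambda,j}'(\theta)+O(\delta_T))$ and
$\EE\int_0^T|\cX_\lambda^{(j)}|^2=\|x_\lambda^{(j)}\|_T^2$. Hence Lemma \ref{first}
yields
\begin{equation}\label{quadratic}
 \bigl|L_i(\theta')-h\Delta_*+\tfrac12h^2J_*\bigr|\leq(|h|+h^2)\,\omega_T,
 \qquad i\in\{1,2\},
\end{equation}
where $\omega_T$ does not depend on $\theta'$ and tends to $0$ in probability
uniformly in $\theta$. For $M\geq2$ let
\[
 \Omega:=\{|\Delta_*|\leq M,\ J_*\geq1/M,\ \omega_T\leq M^{-5}\},\qquad
 p:=\sup_\theta\PP_\theta(\Omega^c).
\]
We have $\EE\Delta_*^2=1$. Moreover, $J_*$ is a convex combination of independent
$\chi_1^2$ variables, so $\EE\ee^{-MJ_*}\leq(1+2M)^{-1/2}$. Thus
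$\limsup_{T}p\leq CM^{-1/2}$. On $\Omega$,
\[
 L_i(\theta')\leq2M|h|-h^2/(4M)\leq4M^3\qquad\text{for all $\theta'$,}
\]
and so $L_i(\theta')\geq-4M^3$ implies $|h|\leq10M^2$.

Fix a decision problem as in \eqref{gain}. Draw $\theta$ from $\pi$, then the
coupled observations, and then $\theta_i'$ from the posterior $\pi_i$. Given the
observation in the $i$th experiment, $\theta$ and $\theta_i'$ are independent and
identically distributed. Therefore $L_i(\theta_i')$ has a symmetric law, and
\[
 \PP(L_i(\theta_i')<-4M^3)=\PP(L_i(\theta_i')>4M^3)\leq p .
\]
By \eqref{quadratic}, $|L_1-L_2|(\theta_i')\leq220/M$ with probability at least
$1-2p$. Now $\pi_2=\pi_1\ee^{L_2-L_1}/z$ with a normalizing constant $z$. If
$z\geq1$, the total variation distance of the posteriors is
\[
 \sum_{\theta'}\pi_2\,(1-z\ee^{L_1-L_2})_+\leq
 \sum_{\theta'}\pi_2\min\{1,|L_1-L_2|\}.
\]
If $z<1$, the same bound holds with $\pi_1$ in place of $\pi_2$. Consequently
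\[
 |V_1-V_2|\leq\sum_{i=1}^2\EE\min\{1,|L_1-L_2|(\theta_i')\}\leq4p+440/M .
\]
By \eqref{rand}, it remains to let $T\to\infty$ and then $M\to\infty$.

(iii) Suppose that $\delta_T\ne o(T^{-n/2})$. For a small fixed $\tau>0$ and
$\rho=(\tau/T)^{1/2}$, we then have $\delta_T\geq2\rho^n$ along a sequence
$T\to\infty$. Take $\theta=\vartheta+\varsigma\rho^n$. By Lemma \ref{Fisher},
$\|g_\theta\|_T^2/F$ is bounded and stays away from $1$, if $\tau$ is small enough.
Since $F^{-1/2}\leq C\rho^n\ee^{-\gamma T}$, the point $\theta':=\theta+F^{-1/2}$
belongs to the parameter set. By \eqref{Fbounds} and \eqref{chaos},
$L_1(\theta')$ differs from
\[
 L_1^0:=F^{-1/2}I_2(K)-\tfrac12F^{-1}\|K\dot B\|_2^2
\]
by a term tending to $0$ in probability. So Lemma \ref{binary} gives
$\EE\chi(L_1^0)-\EE\chi(L_2(\theta'))\to0$ for all $\chi\in C_c^\infty(\RR)$. Both
variables are bounded in $L^2$, hence the difference of their means tends to $0$.
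This difference is $\frac12(1-\|g_\theta\|_T^2/F)$, a contradiction.
\proofend

For Theorem \ref{rate} we need a finer analysis. For the rest of this section we
take the linearized model, with $\vare=\alpha T^{-n}$ and $|\alpha|\leq A$ unless
stated otherwise. Constants may depend on $A$. Put
\[
 S:=(T^{-n}\tDelta,T^{-2n}\tJ),\qquad\xi:=(T^{-n}\Delta,T^{-2n}J)-S,\qquad
 \sigma:=(1+\|X_0\|)T^{-1/2},
\]
and let $q:=3/2$ if $\vartheta$ is exceptional and $q:=2$ otherwise. Note that
$\|S\|_2\leq C$.

\begin{Lem}\label{second}
Let $X_0$ be deterministic. Then $\|\xi\|_2\leq C(\sigma+\sigma^2)$. For
$i\in\{1,2\}$ there are polynomials $\zeta_i$ and
$\Gamma_i=(\Gamma_{i,1},\Gamma_{i,2})$ of degree at most $2$, with $L^2$ norms at
most $C\sigma^2$, such that
\[
 \EE\bigl(\psi(S)\xi_i\bigr)
 =\EE\bigl(\psi(S)\zeta_i+\nabla\psi(S)\cdot\Gamma_i\bigr),
 \qquad\psi\in C_b^1(\RR^2).
\]
The constants do not depend on $X_0$.
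\end{Lem}

\proofbegin{Proof}
In this proof $K$, $\cK$, $R$, $y$, $g^\circ$ and $\kappa_\lambda$ are divided by
$T^n$. Call a kernel \emph{flat} if it is supported in $[0,T]^2$ and bounded by
$C/T$. Call a kernel $N$ \emph{thin} if
\[
 \sup_{s,t}|N(s,t)|\leq C/T,\qquad\sup_t\int|N(s,t)|\,\dd s\leq C/T,\qquad
 \iint|N(s,t)|\,\dd s\,\dd t\leq C .
\]
A thin kernel satisfies $\|N\|_2^2\leq C/T$. If $M$ is flat and $N$ is thin, then
the random variable
\begin{equation}\label{flatthin}
 \langle M\dot B,N\dot B\rangle=\langle M,N\rangle+I_2(M^*N)
 \quad\text{has $L^2$ norm at most $C/T$.}
\end{equation}
Indeed, $|\langle M,N\rangle|\leq C/T$, and
$|(M^*N)(x,t)|\leq CT^{-1}\bone_{[0,T]}(x)\int|N(s,t)|\,\dd s$ gives
$\|M^*N\|_2^2\leq CT^{-2}$.

By Lemma \ref{kernel}, $\cK$ is flat, $\|y\|_2\leq C\sigma$ and
$|g^\circ(t)|\leq C(T^{-2}+T^{-1}\ee^{-\eta t})$. So $H_{g^\circ}$ is thin, and this
property is preserved by convolution with a finite measure. Further,
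$H=H_{\kappa_\lambda}$ has total variation at most $C/T$ in each variable. Split the
bracket in \eqref{R} as
\[
 [H(s-u,t-u')-H(s,t-u')]+[H(s,t-u')-H(s,t)].
\]
The first part is bounded by $C/T$, and its $L^1$ norm in $s$ is at most
$C|u|T^{-1}\bone_{[0,T]}(t-u')$. The second part has the corresponding properties
with $s$ and $t$ exchanged. As $\nu$ has a finite first moment, we obtain
$R=R_1+R_2^*$ with thin $R_1$ and $R_2$. The kernel $R_2\cK$ is thin as well,
directly from the definitions. By \eqref{chaos},
\begin{align*}
 \xi_1&=I_1(y)+I_2(R_1+R_2),\\
 \xi_2&=2I_1(K^*y)+2I_2(R_2\cK)
 +\Bigl[2\langle\cK,R_2^*\rangle+2\langle\cK\dot B,R_1\dot B\rangle
 +\|R\dot B\|_2^2+\|y\|_2^2\Bigr].
\end{align*}
Thus $\xi_i=I_1(f_i)+I_2(N_i)+\zeta_i$ with $\|f_i\|_2\leq C\sigma$, $N_i$ thin and
$\|\zeta_i\|_2\leq C\sigma^2$. This proves the bound on $\xi$.

Since $S$ is an even function of $B$, we have $\EE(\psi(S)I_1(f_i))=0$. The
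Malliavin derivatives of $S_1$ and $S_2$ are $M_1\dot B$ and $M_2\dot B$, with the
flat kernels $M_1=\cK+\cK^*$ and $M_2=2\cK^*\cK$. The divergence of $N_i\dot B$ is
$I_2(N_i)$. Gaussian integration by parts therefore gives
$\EE(\psi(S)I_2(N_i))=\EE(\nabla\psi(S)\cdot\Gamma_i)$ with
$\Gamma_{i,j}=\langle M_j\dot B,N_i\dot B\rangle$, and \eqref{flatthin} applies.
\proofend

\begin{Lem}\label{ball}
For every polynomial $Z$ in $B$, every $x\in\RR^2$ and every $\tau>0$,
\[
 \EE\bigl(|Z|\bone_{\{|S-x|\leq\tau\}}\bigr)\leq C\tau^q\|Z\|_2 .
\]
\end{Lem}

\proofbegin{Proof}
We may assume $\tau\leq1$ and replace $S$ by $S':=(S_1+\alpha S_2,S_2)$. The
processes $T^{-1/2}\cW_\lambda(T\,\cdot)$ define a white noise, which is a part of
the noise $B$, on the real Hilbert space of families
$e=(e_\lambda)_{\lambda\in\Lambda^*}$ in $L^2([0,1];\CC)$ with
$e_{\overline\lambda}=\overline{e_\lambda}$. On this space let
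\[
 (\cV e)_\lambda(s):=c_\lambda\int_0^s\frac{(s-t)^{n-1}}{(n-1)!}e_\lambda(t)\,\dd t,
 \qquad Q_1(e):=\langle\cV e,e\rangle,\qquad Q_2(e):=\|\cV e\|_2^2 .
\]
The operators $1-\alpha\cV$ and their inverses are uniformly bounded, and the
rescaled kernels $\kappa_\lambda$ define the operator $\cV(1-\alpha\cV)^{-1}$.
Hence the quadratic parts of $S_1'$ and $S_2'$, evaluated at $(1-\alpha\cV)e$, are
$Q_1(e)$ and $Q_2(e)$.

Take linearly independent $e^1,\ldots,e^k$, not depending on $\alpha$ or $T$. Split
the noise $B$ into its orthogonal projection $\sum_iz_i(1-\alpha\cV)e^i$ and an
independent remainder. The covariance matrix of $z=(z_i)$ and its inverse are
uniformly bounded. Given the remainder, $Z$ is a polynomial in $z$, so $|Z|$ times
the density of $z$ is at most
$C\ee^{-|z|^2/C}\EE(Z^2\mid\text{remainder})^{1/2}$. Also, $S'$ is
$(Q_1,Q_2)(\sum_iz_ie^i)$ plus an affine function of $z$. It is therefore enough
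to choose the $e^i$ so that, under the Gaussian law proportional to
$\ee^{-|z|^2/C}\dd z$, the event $|S'-x|\leq\tau$ has probability at most
$C\tau^q$, uniformly in the remainder.

Fix $\lambda\in\Lambda^*$. For $\varphi\in C_c^\infty(0,1)$, real if $\lambda=0$,
let $e_\lambda=\overline{e_{\overline\lambda}}=\varphi^{(n)}$, the other components
being zero. Up to a positive factor, $(t_1Q_1+t_2Q_2)(e)$ equals
\begin{equation}\label{diffop}
 \int_0^1\Bigl(t_1\bigl(\overline{c_\lambda}+(-1)^nc_\lambda\bigr)\varphi^{(n)}
 +2t_2|c_\lambda|^2\varphi\Bigr)\overline\varphi\,\dd s .
\end{equation}
A non-zero differential operator with constant coefficients is injective on
$C_c^\infty(0,1)$. So $t_1Q_1+t_2Q_2$ has infinite rank unless both coefficients in
\eqref{diffop} vanish.

\emph{Case 1: $\overline{c_\lambda}\ne(-1)^{n-1}c_\lambda$ for some
$\lambda\in\Lambda^*$.} Then the rank is infinite for every unit vector
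$(t_1,t_2)$. By compactness, there is a finite dimensional space on which each of
these forms has five eigenvalues of modulus at least $C^{-1}$. Let $(e^i)$ be a
basis of it. By \eqref{vdC} and Fourier inversion, $S'$ has a uniformly bounded
density on $\RR^2$.

\emph{Case 2: $\overline{c_\lambda}=(-1)^{n-1}c_\lambda$ for all
$\lambda\in\Lambda^*$.} Then $\cV+\cV^*$ acts on the component $\lambda$ by the
kernel $c_\lambda(s-t)^{n-1}/(n-1)!$ on the whole square, so $Q_1$ has rank $nd$.
Let $(e^i)$ consist of a basis of the range of $\cV+\cV^*$ and three independent
vectors from its null space, and write $z=(z',z'')$ accordingly. Then $S_1'$ does
not depend on $z''$. As $Q_2$ is positive definite, \eqref{vdC} with $k=3$ shows
that $S_2'$ has a uniformly bounded density given $z'$. It remains to bound the
probability of $|S_1'-x_1|\leq\tau$ by $C\tau^{q-1}$.

If $nd\geq3$, this follows from \eqref{vdC}. If $nd=2$, then $n=1$ and $d=2$,
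because $d=1$ means that $\Lambda^*=\{0\}$ with real $c_0$, which in Case 2 forces
$n$ to be odd. So $Q_1(e)=2c_\lambda|\int_0^1e_\lambda|^2$ with real $c_\lambda$,
and the event is an elliptic annulus or disc of area at most $C\tau$ in the
$z'$-plane. If $nd=1$, then $\vartheta$ is exceptional, and the event is a subset
of the line of length at most $C\tau^{1/2}$.
\proofend

\proofbegin{Proof of Theorem \ref{rate}}
(i) Fix a decision problem and the true parameter $\theta$. With
$h=T^n(\theta'-\theta)\in[-2A,2A]$, put
\[
 \phi(x):=\max_k\frac{\sum_{\theta'}u_k(\theta')\pi(\theta')\ee^{hx_1-h^2x_2/2}}
 {\sum_{\theta'}\pi(\theta')\ee^{hx_1-h^2x_2/2}},\qquad x\in\RR^2 .
\]
By \eqref{gain}, \eqref{rand} and conditioning on $X_0$, it suffices to prove
\begin{equation}\label{goal}
 |\EE\phi(S+\xi)-\EE\phi(S)|\leq C\sigma^q
\end{equation}
for deterministic $X_0$. As $0\leq\phi\leq1$, we may assume $\sigma\leq1$.

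The first and second derivatives of the quotients defining $\phi$ are bounded by a
constant depending only on $A$. So $\phi$ is Lipschitz, and for a suitable $C$ the
function $\psi(x):=\phi(x)+C|x|^2$ is convex and its distributional Laplacian
$\mu$ dominates Lebesgue measure. Let $\DD(x,\tau)$ be the closed disc with centre
$x$ and radius $\tau$. Testing against a bump function gives
$\mu(\DD(x,1))\leq C$, hence $\int(1+|x|^2)^{-2}\mu(\dd x)\leq C$. If
$|S-x|\leq\tau$, then $(1+|x|^2)^2\leq C(1+\tau)^4(1+|S|^2)^2$. So Fubini's
theorem and Lemma \ref{ball}, applied to $Z(1+|S|^2)^2$, yield
\begin{equation}\label{mu}
 \EE\bigl(|Z|\,\mu(\DD(S,\tau))\bigr)\leq C\tau^q(1+\tau)^4\|Z\|_2
\end{equation}
for every polynomial $Z$.

Let $\phi_\sigma$ and $\psi_\sigma$ be the convolutions of $\phi$ and $\psi$ with a
smooth symmetric probability density which is supported in $\DD(0,\sigma)$ and
bounded by $C\sigma^{-2}$. We claim that for $\tau\geq\max\{\sigma,|v|\}$,
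\begin{gather}
 |\nabla^2\phi_\sigma(x)|\leq C\sigma^{-2}\mu(\DD(x,\sigma)),\label{hess}\\
 |\phi(x+v)-\phi(x)-\nabla\phi_\sigma(x)\cdot v|\leq C\mu(\DD(x,8\tau)).
 \label{taylor}
\end{gather}
Since $\mu$ dominates Lebesgue measure, it is enough to prove these bounds for
$\psi$. The Hessian of $\psi_\sigma$ is positive semidefinite, hence bounded by its
trace, which gives \eqref{hess}. For \eqref{taylor}, subtract an affine function
so that $\psi\geq0=\psi(x)$. The mean $M(s)$ of $\psi$ over the circle of radius $s$
around $x$ is convex in $s$, and $M(0)=0$. By the sub-mean value property and
Jensen's formula,
\[
 \sup_{\DD(x,2\tau)}\psi\leq4M(4\tau)\leq4\bigl(M(8\tau)-M(4\tau)\bigr)
 =\frac2\pi\int_{4\tau}^{8\tau}\mu(\DD(x,s))\frac{\dd s}s\leq\mu(\DD(x,8\tau)).
\]
By convexity, $\psi$ has Lipschitz constant at most $\mu(\DD(x,8\tau))/\tau$ on
$\DD(x,\tau)$. This bounds $|\nabla\psi_\sigma(x)|$ and proves \eqref{taylor}.

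Let $E_j$ be the event that $j\geq0$ is the least integer with
$|\xi|\leq2^j\sigma$. Then $\bone_{E_j}\leq C2^{-8j}Z$, where
$Z:=(1+|\xi|^2/\sigma^2)^4$ is a polynomial with $\|Z\|_2\leq C$. By \eqref{taylor}
and \eqref{mu},
\[
 \EE|\phi(S+\xi)-\phi(S)-\nabla\phi_\sigma(S)\cdot\xi|
 \leq C\sum_{j\geq0}2^{-8j}(2^j\sigma)^q2^{4j}\leq C\sigma^q .
\]
By Lemma \ref{second}, \eqref{hess} and \eqref{mu},
\[
 |\EE(\nabla\phi_\sigma(S)\cdot\xi)|\leq C\sigma^2
 +C\sigma^{-2}\sum_{i,j}\EE\bigl(|\Gamma_{i,j}|\,\mu(\DD(S,\sigma))\bigr)
 \leq C\sigma^q .
\]
This proves \eqref{goal}.

(ii) Let $h:=A\operatorname{sign}(c_0)$. Apply the first bound of Lemma
\ref{binary} with $\theta=\vartheta-h/T$, $\theta'=\vartheta+h/T$ and
$t=\ee^{-hc_0}$. After a change of measure to $\vartheta$, the expectation in the
delay model becomes
\begin{equation}\label{test}
 2\ee^{-hc_0/2}\EE_\vartheta\Bigl(\ee^{-h^2J/(2T^2)}
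 \bigl(\sinh(-h(\Delta/T+c_0/2))\bigr)_+\Bigr).
\end{equation}
The same expression in the linearized model vanishes, since
$\tDelta/T+c_0/2=c_0\cW_0(T)^2/(2T)$ at $\vartheta$. So we have to bound
\eqref{test} from below by $C^{-1}T^{-3/4}$. The integrand is non-negative, hence
we may condition on $X_0$ and assume $\|X_0\|\leq C$.

By \eqref{gsp}, $g^\circ=g_\vartheta-c_0$ decays exponentially. It does not vanish
almost everywhere. Otherwise $G_\vartheta(z)=c_0/z$, that is,
$\ha(z)=c_0z/(z+c_0\vartheta)$. As $\ha$ is entire, this would force $\vartheta=0$
and $\ha=c_0$, and $a$ would be concentrated at $0$. With $N:=T^{-1/2}W(T)$ and
integrals with respect to $W$, we have
\[
 \Delta/T+c_0/2=c_0N^2/2+T^{-1/2}Z,\qquad
 Z:=T^{-1/2}\bigl(I_2(H_{g^\circ})+I_1(y_\vartheta\bone_{[0,T]})\bigr).
\]
Here $\|Z\|_2\leq C$. Expand $Z=Z_0+Z_1N+Z_2(N^2-1)$, where the $Z_j$ are
polynomials in the bridge $W(t)-tW(T)/T$, which is independent of $N$. Their $L^2$
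norms are bounded. The operator $H_{g^\circ}$ has norm at most
$\int_0^\infty|g^\circ|$. Consequently the constant $Z_2$ is $O(T^{-1/2})$, and the
second chaos parts of $Z_0$ and $Z$ differ by $O(T^{-1/2})$ in $L^2$. Thus $Z_0$ is
centred and
\[
 \liminf_{T\to\infty}\EE Z_0^2\geq\lim_{T\to\infty}T^{-1}\|g^\circ\|_T^2
 =\int_0^\infty|g^\circ|^2>0 .
\]
By the equivalence of norms, $\EE(hZ_0)_-=\frac12\EE|hZ_0|\geq C^{-1}$. The
Paley--Zygmund inequality then gives $\eta_1>0$ with
$\PP(hZ_0\leq-2\eta_1)\geq2\eta_1$. For a large constant $M$, the event
\[
 E:=\{hZ_0\leq-2\eta_1,\ |Z_1|\leq M,\ \EE(J\mid\text{bridge})\leq MT^2\}
\]
has probability at least $\eta_1$, and it is independent of $N$. If $\eta_2>0$ is
small and $T$ is large, then on $E\cap\{|N|\leq\eta_2T^{-1/4}\}$ we have
\[
 h(\Delta/T+c_0/2)\leq-\eta_1T^{-1/2},\qquad J\leq2MT^2 ;
\]
the second bound holds because $Y$ is affine in $N$. This event has probability at
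least $C^{-1}T^{-1/4}$, and so \eqref{test} is at least $C^{-1}T^{-3/4}$.

(iii) Suppose that $TD_T^\lin(AT^{-n})\to0$ along a sequence; all limits are now
taken along it. Fix $|\alpha|<A$ and $h\ne0$ with $|\alpha+h|\leq A$. The
log-likelihood ratios of $\alpha+h$ to $\alpha$ are $L_2=v\cdot S$ and
$L_1=L_2+v\cdot\xi$, where $v=(h,-h^2/2)$. Take $\chi\in C_c^\infty(\RR)$ with
$\chi(x)=x$ on $[-1,1]$, and put $\psi_M(x):=x-M\chi(x/M)$. Then
$|\psi_M''|\leq C/M$ and $|\psi_M'(x)|\leq C\min\{1,|x|/M\}$. Given $X_0$, Taylor's
formula and Lemma \ref{second} bound $|\EE\psi_M(L_1)-\EE\psi_M(L_2)|$ by
$C\sigma^2/M$ if $\sigma\leq1$. If $\sigma>1$, the Lipschitz property bounds it by
$C\sigma^2$. Since $\EE\|X_0\|^2<\infty$, we have $T\EE\sigma^2\leq C$ and
$T\EE(\sigma^2\bone_{\{\sigma>1\}})\to0$. Applying Lemma \ref{binary} to
$M\chi(\cdot/M)$, we get $\limsup T|\EE L_1-\EE L_2|\leq C/M$ for every $M$. Hence
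\[
 \Phi_T(\alpha):=T^{1-2n}(\EE J-F)\to0,\qquad|\alpha|<A .
\]
The function $\Phi_T$ extends to an entire function of $\alpha$, namely
\[
 \Phi_T(\alpha)=T^{1-2n}\Bigl(\int_0^T(T-t)\Bigl(g_\theta^2
 -\sum_{\lambda\in\Lambda^*}\kappa_\lambda\kappa_{\overline\lambda}\Bigr)\dd t
 +\EE\int_0^Ty_\theta^2\,\dd t\Bigr).
\]
These functions are bounded on each compact subset of $\CC$, uniformly in $T$. This
follows from \eqref{ybound} and \eqref{glin}, since for $\lambda+\lambda'\ne0$ one
partial integration gives
$\int_0^T(T-t)\kappa_\lambda\kappa_{\lambda'}\ee^{(\lambda+\lambda')t}\,\dd t
=O(T^{2n-1})$. By Vitali's theorem, $\Phi_T(\alpha)\to0$ for all $\alpha\in\CC$. For
fixed real $\alpha$, the positive number $T^{-2n}F$ does not depend on $T$, so
$T(\EE J/F-1)\to0$. On the other hand, take $\alpha=\varsigma k^n$ with $k\geq1$, so
that $\rho=k/T$. Lemma \ref{Fisher} and \eqref{Fbounds} give
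\[
 T(\EE J/F-1)=2\beta k^2+O(k+k^4/T),
\]
with a constant independent of $k$. For large $k$ this is a contradiction.
\proofend

\section{Approximation of the maximum likelihood estimators}

By \eqref{LR}, the maximum likelihood estimator in the delay model satisfies
\[
 \widehat\theta_T=\frac{\int_0^TY(t)\,\dd X(t)}{\int_0^TY(t)^2\,\dd t},\qquad
 \widehat\theta_T-\theta=\frac\Delta J .
\]
Here $J>0$ almost surely for large $T$, since given $X_0$ the process $Y$ is
Gaussian and not deterministic. Likewise $\tJ>0$. For
$\theta=\vartheta+\alpha T^{-n}$, the maximum likelihood estimators of $\alpha$ in
the delay model and in the linearized model are
\[
 \halpha_T=T^n(\widehat\theta_T-\vartheta)=\alpha+\frac{S_1+\xi_1}{S_2+\xi_2},
 \qquad\halpha=\alpha+\frac{S_1}{S_2}.
\]
The law of $\halpha$ does not depend on $T$, and \cite[Theorem 4.1]{BenPap2019}
states that $\halpha_T$ converges in distribution to $\halpha$ for each fixed
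$\alpha$. The lemmas of Section \ref{main} extend this to all nearly unstable
families and provide a rate.

\begin{Thm}\label{MLE}
Let $\vartheta$ be unstable.
\begin{itemize}
\item[\textup{(i)}] For the spectral model with any $\delta_T\to0$, and for the
 linearized model with $\delta_T=o(T^{-n/2})$,
 \[
  \sup_{|\theta-\vartheta|\leq\delta_T}\ \sup_{x\in\RR}\
  \bigl|\PP_\theta(\widehat\theta_T-\theta\leq x)
  -\PP_\theta(\tDelta/\tJ\leq x)\bigr|\to0\qquad\text{as $T\to\infty$.}
 \]
\item[\textup{(ii)}] If $\EE\|X_0\|^2<\infty$, then for all $A>0$ and $x_0>0$,
 \[
  \sup_{|\alpha|\leq A}\ \sup_{|x|\geq x_0}\
  \bigl|\PP(\halpha_T\leq x)-\PP(\halpha\leq x)\bigr|=O(T^{-1}).
 \]
 If $\overline{c_\lambda}\ne(-1)^{n-1}c_\lambda$ for some $\lambda\in\Lambda^*$,
 this also holds with $x_0=0$.
\end{itemize}
\end{Thm}

\proofbegin{Proof}
(i) Use the notation of the proof of Theorem \ref{window}. The polynomial
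$Z:=\Delta_*-xJ_*$ has mean $-x$, and $\|J_*\|_2\leq\sqrt3$. So
$\|Z\|_2\geq\max\{|x|,1-\sqrt3|x|\}\geq(1+|x|)/4$. By Lemma \ref{first}, for each
$\tau>0$ the variable $F^{-1/2}\Delta-xF^{-1}J$ differs from $Z$ by at most
$\tau(1+|x|)$, with probability tending to $1$ uniformly in $\theta$ and $x$. By
\eqref{CW}, the probabilities that these two variables are non-positive differ by
at most $C\tau^{1/2}+o(1)$. They are the two probabilities in (i) at the point
$xF^{-1/2}$.

(ii) Condition on $X_0$. It suffices to bound the difference by $C\sigma^2$, and we
may assume $\sigma\leq1$. Put $v:=(1,\alpha-x)/(1+|x|)$ and
$Z_s:=v\cdot(S+s\xi)$, $s\in[0,1]$. We have to compare $\PP(Z_1\leq0)$ with
$\PP(Z_0\leq0)$. In the notation of the proof of Lemma \ref{ball}, the quadratic
part of $Z_0$ corresponds to $t_1Q_1+t_2Q_2$ with $(t_1,t_2)=(1,-x)/(1+|x|)$. By
\eqref{diffop}, this form has infinite rank on the closure of the set of these
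vectors. By compactness, the quadratic part of $Z_0$ has five eigenvalues of
modulus at least $C^{-1}$. The same holds for all $Z_s$, because the second chaos
part of $\xi$ does not depend on $X_0$ and so has norm $O(T^{-1/2})$ by Lemma
\ref{second}. Now
\[
 \EE\ee^{\ii uZ_1}-\EE\ee^{\ii uZ_0}
 =\ii u\EE\bigl(\ee^{\ii uZ_0}\,v\cdot\xi\bigr)
 -u^2\int_0^1(1-s)\EE\bigl(\ee^{\ii uZ_s}(v\cdot\xi)^2\bigr)\dd s .
\]
Apply Lemma \ref{second} to the first term, and then \eqref{vdC} with $k=5$ to both
terms. The modulus of the left-hand side is thus at most
$C\sigma^2(|u|+u^2)(1+|u|)^{-5/2}$. Fourier inversion yields
\[
 |\PP(Z_1\leq0)-\PP(Z_0\leq0)|\leq C\sigma^2\int_\RR(1+|u|)^{-3/2}\,\dd u
 \leq C\sigma^2,
\]
as required.
\proofend

\end{document}
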